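\documentclass{scrartcl}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setenumerate{label=\textup{(\alph*)}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ff}{\mathsf{f}}

\title{The sharp noise exponent for ensemble-based feedback control
of uncertain dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract.}
We study the sample average approximation of control problems whose dynamics
depend on an unobserved random parameter. The control may be any causal function
of the measured states, which start at a known point and carry additive white
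noise of level $\sigma\in(0,1]$. Controls, drift and costs are bounded, and the
terminal cost is Lipschitz. Suppose that all states are measured, that the drift
is uniformly H\"older of order $s>0$, and that at most $d$ control components
enter it nonaffinely. We show that $N$ scenarios approximate the costs of all
policies simultaneously with mean error at most
$\exp(C\sigma^{-\gamma})/\sqrt N$, where $\gamma=2(d+1)/(2s+d+1)$, for every
parameter distribution. The same bound holds with $\gamma=2/5$ for control-affine
systems with Lipschitz derivatives and hidden, noise-free states. In both settings
the resulting sample size is optimal in the worst case, up to the values of the
constants, among all methods that access the distribution only through samples.

\medskip\noindent\textbf{AMS subject classifications.} 90C15, 93E20, 93E35, 62C20}

\section{Introduction}

This manuscript concerns the feedback control problem
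\begin{align}\label{eq:problem}
\inf_{u\in\mathcal U}\; J(u)\coloneqq \E[F(x(1),\xi)+\psi(u)],
\end{align}
whose state $x=(y,z)\in\R^k\times\R^{n-k}$ obeys
\begin{align}\label{eq:system}
\dd x(t)=f(x(t),u(t),\xi)\,\dd t+\sigma\,(\dd W(t),0),\qquad x(0)=(0,z_0(\xi)).
\end{align}
The parameter $\xi$ has distribution $\mu$ on a complete separable metric space
$\Xi$. It is drawn once and is not shown to the controller. The process $W$ is an
independent $k$-dimensional Brownian motion, and $\sigma\in(0,1]$. A \emph{policy}
selects $u(t)\in[-1,1]^m$ as a function of the measured path $y|_{[0,t]}$. The set
$\mathcal U$ is any nonempty set of policies, for instance all of them.

For $k=n$, this is state feedback with process noise. The model also contains a
noise-free plant $\dot z=f_0(z,\xi)+f_1(z,\xi)u$ observed through a noisy sensor
$\dd y=h(z,\xi)\,\dd t+\sigma\,\dd W$. For $k=0$, it is the open-loop problem
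studied by Melnikov and Milz \cite{MM}.

Write $T(u,\xi)$ for the expected cost of $u$ at a fixed parameter $\xi$. Given
independent scenarios $\xi^1,\ldots,\xi^N$ with distribution $\mu$, the sample
average approximation (SAA) of \eqref{eq:problem} is
\begin{align}\label{eq:saa}
\inf_{u\in\mathcal U}\;\widehat J_N(u)\coloneqq\frac1N\sum_{i=1}^N T(u,\xi^i).
\end{align}
Feedback gives \eqref{eq:saa} a new way to overfit. A policy can probe the system,
work out which member of the ensemble it is steering, and exploit everything else
it knows about that member. This knowledge may be worthless for a fresh parameter.
Noise hinders such recognition. We determine how many scenarios are needed at a
given noise level.

\subsection{Contributions}

Let $v^*$ and $\widehat v_N^*$ be the optimal values of \eqref{eq:problem} and
\eqref{eq:saa}, and put
\[
\Delta_N\coloneqq\sup_{u\in\mathcal U}|\widehat J_N(u)-J(u)|.
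\]
We assume that $F$ is bounded and Lipschitz in $x$, that $\psi$ is bounded, and
that $f$ has bounded H\"older norm of order $s>0$, all uniformly in $\xi$. At most
$d$ control components enter $f$ nonaffinely. Section~\ref{sec:assumptions} has the
precise conditions. We treat two cases:
\begin{itemize}[nosep]
\item[(A)] all states are measured ($k=n$), with $s>0$ and $0\le d\le m$ arbitrary;
\item[(B)] $k$ is arbitrary, and $f$ is control-affine with Lipschitz derivatives
($d=0$, $s=2$), which is the structure assumed in \cite{MM}.
\end{itemize}
The results involve the exponent
\begin{align}\label{eq:gamma}
\gamma\coloneqq\frac{2(d+1)}{2s+d+1},
\end{align}
which equals $2/5$ in case (B).

\begin{enumerate}[wide,label=\textbf{(\alph*)}]
\item The Monte Carlo rate holds uniformly over all feedback policies
(Theorem~\ref{thm:main}). For all $N$, $\sigma$ and $\mu$,
\begin{align}\label{eq:main}
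\E[|\widehat v_N^*-v^*|]\le\E[\Delta_N]\le\frac{\exp(C\sigma^{-\gamma})}{\sqrt N}.
\end{align}
The policies need not be continuous or parameterized, $\psi$ need not be convex,
and the data need only be measurable in $\xi$.

\item The exponent $\gamma$ is sharp whenever $k\ge1$ (Theorem~\ref{thm:lower}).
Every method that computes a policy, or estimates $v^*$, from $N$ samples has
worst-case mean error at least $c\min\{1,\exp(c\sigma^{-\gamma})/\sqrt N\}$. For
small $\varepsilon$ and $\sigma$, the worst-case number of scenarios needed for
accuracy $\varepsilon$ is therefore
\[
\varepsilon^{-2}\exp\big(\Theta(\sigma^{-\gamma})\big),
\]
and SAA attains it. The exponent increases with each nonaffine input. It does not
depend on the number of states or of affine inputs.

\item If the dynamics depend Lipschitz continuously on $r$ bounded real parameters,
the exponential factor in \eqref{eq:main} becomes polynomial
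(Theorem~\ref{thm:finite}). In case (A) it is $C\sigma^{-r/2-\eta}$ for every
$\eta>0$, and no method can lower the exponent $r/2$. In case (B) we obtain
$C\sigma^{-(r+1)/2}\sqrt{\ln(2/\sigma)}$.

\item Case (A) rests on a moment inequality for families of stochastic exponentials
(Theorem~\ref{thm:moments}). It provides a seminorm on the vector of ensemble
likelihoods whose growth is bounded under every policy. No metric entropy bound for
the policies enters, and this is why $s$ may be arbitrarily small.
\end{enumerate}

\subsection{Related work}

For open-loop controls, consistency of SAA is proved in \cite{PRG}. Melnikov and Milz
\cite{MM} obtain the rate $(1+\alpha^{-1/2})N^{-1/2}$ for control-affine systems with
an $\alpha$-strongly convex regularizer, by confining all critical points to a compact
set. Javeed and Milz \cite{JM} prove a central limit theorem for optimal values without
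regularization, using Lipschitz dependence on the integrated control. Limit theorems
for the regularized solutions appear in \cite{AMS}. These arguments use the entropy of
a set of control functions and do not cover feedback policies. The closed-loop analysis
in \cite{JM2} samples stagewise noise, whereas we sample a persistent parameter that
the controller can learn.

Problem \eqref{eq:problem} is a Bayesian adaptive control problem; see \cite{CKW}.
Continuity of partially observed problems in the prior is studied in \cite{KY}. Three
works are closest to ours in their quantitative aims. Lim et al.\ \cite{Lim} bound the
error of particle beliefs in discrete time, for finitely many actions and bounded
likelihood ratios. Rimon, Tamar and Adler \cite{RTA} estimate the prior's density and
obtain bounds that deteriorate with its dimension. Bayraktar et al.\ \cite{BEHZ} obtain
rates for likelihood-weighted particle approximations of controlled filtering problems
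with smooth coefficients on a torus. We are not aware of earlier work that determines
the dependence of the sample size on the noise level in the setting considered here.

Without control, it is known that the number of samples needed to imitate a mixture is
exponential in an information quantity \cite{HV,GGNP}; see also \cite{CD}. Our exponent
fits this principle: $\sigma^{-\gamma}$ is the order of the information in nonparametric
regression of an $s$-smooth function of $d+1$ variables \cite{YB}. Here these variables
are the position along the trajectory and the nonaffine inputs. The difficulty is that
the policy is chosen after the sample has been seen and acts in continuous time. We use
the counting argument of Kolmogorov and Tikhomirov \cite{KT}, an expansion modeled on
Gubinelli's controlled paths \cite{Gub}, and standard testing arguments \cite{Tsy}.

\subsection{Manuscript overview}

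Sections~\ref{sec:notation} and~\ref{sec:assumptions} fix notation and assumptions and
reduce the upper bounds to a Rademacher average. Sections~\ref{sec:A} and~\ref{sec:B}
estimate this average in cases (A) and (B). The convergence rates follow in
Section~\ref{sec:rates} and the lower bounds in Section~\ref{sec:lower}. The appendices
contain the moment inequality, a covering estimate and the testing bounds.

\section{Notation}\label{sec:notation}

The symbol $|\cdot|$ denotes the Euclidean norm of a vector or array, or the cardinality
of a set. The letters $C$ and $c$ denote positive constants that may change from line to
line. Unless we say otherwise, they depend only on $n$, $m$, $s$ and the bound $L$ in
Assumption~\ref{ass:main}. They never depend on $\sigma$, $N$, $\mu$ or the policy.

The H\"older ball $\mathcal H^s(L)$ consists of the functions on $\R^{n+d}$ whose partial
derivatives of orders $0,\ldots,\lceil s\rceil-1$ are bounded by $L$, and whose
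derivatives of order $\lceil s\rceil-1$ are H\"older with exponent $s-\lceil s\rceil+1$
and constant $L$. A \emph{$\rho$-cube} in $\R^D$ is a set $\rho(l+[0,1)^D)$ with
$l\in\mathbb Z^D$. Two cubes are adjacent if their closures meet, and connectedness of a
set of cubes refers to this adjacency.

We write $\epsilon=(\epsilon_i)$ for independent uniform signs and $\E_\epsilon$ for
expectation over them. For a continuous local martingale $X$ starting at zero,
$\mathcal E(X)\coloneqq\exp(X-\langle X\rangle/2)$ is a supermartingale. We use the
locality of It\^o integrals: on an event where two integrands coincide, their integrals
coincide almost surely.

\section{Assumptions on feedback control problem}\label{sec:assumptions}

For $u\in[-1,1]^m$, put $v\coloneqq(u_1,\ldots,u_d)$ and $\bar u\coloneqq(1,u)$. The first
assumption is in force throughout.

\begin{assumption}\label{ass:main}
There are $d\in\{0,\ldots,m\}$, $s>0$ and $L\ge1$ with the following properties.
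\begin{enumerate}[nosep]
\item We have $f(x,u,\xi)=\ff(x,v,\xi)\bar u$, where each entry of the $n\times(1+m)$
matrix $\ff(\cdot,\cdot,\xi)$ belongs to $\mathcal H^s(L)$ for each $\xi$.
\item We have $|F|\le L$, and each $F(\cdot,\xi)$ is $L$-Lipschitz. The function $\psi$ is
measurable and bounded by $L$ on the $[-1,1]^m$-valued elements of $L^2(0,1;\R^m)$. The maps
$\ff$, $F$ and $z_0$ are measurable in $\xi$.
\item Either (A) $k=n$, or (B) $d=0$ and $s=2$.
\end{enumerate}
\end{assumption}

The choice $d=m$ allows fully nonlinear dependence on the control. The second assumption is
used only where stated. It holds, after enlarging $L$, if $\ff$ and $z_0$ are uniformly
Lipschitz in a parameter that ranges over a bounded subset of $\R^r$.

\begin{assumption}\label{ass:finite}
There is $r\in\mathbb N$ such that, for each $\delta\in(0,1]$, the set $\Xi$ can be
partitioned into at most $(L/\delta)^r$ classes with this property: for $\xi,\xi'$ in the
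same class, all entries of $\ff(\cdot,\cdot,\xi)-\ff(\cdot,\cdot,\xi')$ and of
$z_0(\xi)-z_0(\xi')$ are bounded by $\delta$ in absolute value.
\end{assumption}

We interpret \eqref{eq:system} in the usual weak sense. Let $Q$ be the law of $\sigma$ times
a Brownian motion on $C([0,1];\R^k)$, and let $y$ be the coordinate process with its augmented
filtration. A policy is a progressively measurable process with values in $[-1,1]^m$. Given
$u$, $\xi$ and the path $y$, the last $n-k$ rows of \eqref{eq:system} form a Lipschitz ordinary
differential equation, which determines $z$. Let $b^u_\xi(t)$ consist of the first $k$ components
of $f(x(t),u(t),\xi)$. For a progressive process $b$ with $\int_0^1|b|^2\,\dd t<\infty$, put
\begin{align}\label{eq:Z}
Z[b]\coloneqq\exp\Big(\frac1{\sigma^2}\int_0^1b\cdot\dd y
-\frac1{2\sigma^2}\int_0^1|b|^2\,\dd t\Big),
\qquad Z^u_\xi\coloneqq Z[b^u_\xi].
\end{align}
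By Girsanov's theorem, $W(t)\coloneqq\sigma^{-1}(y(t)-\int_0^tb^u_\xi)$ is a Brownian motion under
$P^u_\xi\coloneqq Z^u_\xi\,Q$, and \eqref{eq:system} holds. With $\E^u_\xi$ the corresponding
expectation, $T(u,\xi)=\E^u_\xi[F(x(1),\xi)+\psi(u)]$.

For each $\xi$, the cost $T(u,\xi)$ is a continuous function of the pair $(u,\psi(u))$ in the
separable space $L^2(\dd t\otimes Q)\times L^1(Q)$. Hence $\Delta_N$ and $\widehat v_N^*$ can be
computed over countably many policies and are measurable.

For points $\xi^1,\ldots,\xi^N$ and $G\in\{F+L+1,\,1\}$, abbreviate $Z_i\coloneqq Z^u_{\xi^i}$ and
$G_i\coloneqq G(x(1),\xi^i)$, where $x$ is the state for $u$ and $\xi^i$. Note that $G$ is
$L$-Lipschitz and $1\le G\le2L+1$. Define
\[
\mathcal R_N\coloneqq\sup_{\xi^1,\ldots,\xi^N}\,\max_G\;\E_\epsilon\Big[\sup_u\,
\E_Q\Big|\sum_{i=1}^N\epsilon_iZ_iG_i\Big|\Big].
\]

\begin{lemma}\label{lem:sym}
We have $\E[\Delta_N]\le4(L+1)\mathcal R_N/N$.
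\end{lemma}

\begin{proof}
Symmetrization \cite[Lem.~2.3.1]{VW} gives
$\E[\Delta_N]\le(2/N)\,\E\sup_u|\sum_i\epsilon_iT(u,\xi^i)|$. Write
$F+\psi=(F+L+1)+(\psi-L-1)$. The second summand is a function of $y$ that does not depend on $i$,
and its absolute value is at most $2L+1$.
\end{proof}

In the proofs of the next two sections, the scenarios and $G$ are fixed.

\section{Fully measured systems via ensemble moments}\label{sec:A}

This section treats case (A), so $x=y$. We localize to the cubes that the trajectory visits, group
the scenarios whose drifts nearly agree there, and apply Theorem~\ref{thm:moments} to each group.

Fix $\rho\in(0,1]$. A \emph{tube} is a finite connected set of $\rho$-cubes in $\R^n$ that contains
the cube at the origin. A spanning tree of a tube with $a$ cubes can be traversed in fewer than $2a$
steps, so there are at most $3^{2na}$ such tubes. For a tube $A$, let $S_A\subset\R^{n+d}$ be the
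product of $\bigcup A$ with the union of the $\rho$-cubes that meet $[-1,1]^d$. It is the union of a
connected set of at most $C|A|\rho^{-d}$ cubes.

\begin{theorem}\label{thm:A}
Consider case \textup{(A)}. Let $\sigma^2\le\rho^{d+1}$, $\eta\in(0,1)$, $K,C_1\ge1$ and
$0<\delta\le C_1\rho^s$. Suppose that for each tube $A$, the set $\Xi$ can be partitioned into at
most $K\exp(C_1|A|\rho^{-d})$ classes such that, for $\xi,\xi'$ in the same class, the entries of
$\ff(\cdot,\cdot,\xi)-\ff(\cdot,\cdot,\xi')$ are bounded by $\delta$ on $S_A$. Then
\[
\mathcal R_N\le\sqrt{KN}\,\exp\big(C\rho^{-d-1}+C\delta^{2-2\eta}\rho^{2s\eta}\sigma^{-2}\big),
\]
where $C$ may also depend on $\eta$ and $C_1$.
\end{theorem}

The cubes visited by $x$ during $[0,1]$ form a tube $\mathcal A(x)$. We first show that it rarely has
more than $C/\rho$ cubes. This is the reason why $\gamma$ does not depend on $n$.

\begin{lemma}\label{lem:tube}
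Let $\sigma^2\le\rho^{d+1}$. For each $B\ge1$, there is a constant $C_B$ such that for all $u$, $\xi$
and $a\ge1$,
\[
P^u_\xi(|\mathcal A(x)|\ge a)\le\exp(C_B\rho^{-d-1}-Ba\rho^{-d}).
\]
\end{lemma}

\begin{proof}
Let $\tau_0=0$, and let $\tau_{l+1}$ be the first time $t\in(\tau_l,1]$ with
$\|x(t)-x(\tau_l)\|_\infty=\rho$, or $\infty$ if there is none. Between consecutive times the path meets
at most $3^n$ cubes. So $|\mathcal A(x)|\ge a$ implies $\tau_l\le1$ for $l=\lceil3^{-n}a\rceil-1$.

Put $\beta\coloneqq(3^nB+\ln(2n))\rho^{-d-1}$ and $\beta'\coloneqq(1+m)L\beta+\beta^2\sigma^2/2$. Then
$\beta'\le C_B\rho^{-d-1}$, since $\sigma^2\le\rho^{d+1}$. The $2n$ processes
$\exp(\pm\beta x_j(t)-\beta't)$ are supermartingales. On $\{\tau_l\le1\}$, optional stopping gives
\[
\E^u_\xi\big[\e^{-\beta'(\tau_{l+1}-\tau_l)}\mathbf 1_{\{\tau_{l+1}\le1\}}\,\big|\,\mathcal F_{\tau_l}\big]
\le2n\e^{-\beta\rho}\le\exp(-3^nB\rho^{-d}).
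\]
Iterating, we get $P^u_\xi(\tau_l\le1)\le\exp(\beta'-3^nBl\rho^{-d})$. It remains to insert
$l\ge3^{-n}a-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Fix a tube $A$ and one of its classes. Let $I$ be the set of indices $i$ with $\xi^i$ in this class.
Suppose that $I$ is nonempty and choose $i_0\in I$.

\emph{Step 1: multiscale expansion.}
Let $\phi$ be an entry of $\ff(\cdot,\cdot,\xi^i)-\ff(\cdot,\cdot,\xi^{i_0})$, where $i\in I$. Put
$\phi_j\coloneqq0$ if $j=-1$ or $(2^{-j}\rho)^s>\delta$. For all other $j\ge0$, let $\phi_j$ on each
$2^{-j}\rho$-cube be the Taylor polynomial of $\phi$ of degree $\lceil s\rceil-1$ at the cube's corner.
Then $|\phi-\phi_j|\le C\min\{\delta,(2^{-j}\rho)^s\}$ on $S_A$ for all $j\ge-1$. Hence
$\phi=\sum_{j\ge0}(\phi_j-\phi_{j-1})$ on $S_A$, and
\[
|\phi_j-\phi_{j-1}|\le C\delta^{1-\eta}\rho^{s\eta}2^{-js\eta}.
\]
On each $2^{-j}\rho$-cube, this difference is a polynomial of bounded degree. Its coefficients with
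respect to the monomials rescaled to that cube obey the same bound, with a larger $C$. We expand
$G(\cdot,\xi^i)$ likewise, using its values at the corners as piecewise constant approximations.

This yields an index set $\Lambda=\bigcup_{j\ge0}\Lambda_j$, numbers $c_{i\lambda}\in[-1,1]$, and
functions $\varphi_\lambda$ and $\tilde\varphi_\lambda$ independent of $i$, such that for
$x\in\bigcup A$ and $u\in[-1,1]^m$,
\[
\frac{f(x,u,\xi^i)-f(x,u,\xi^{i_0})}{\sigma}=\sum_\lambda c_{i\lambda}\varphi_\lambda(x,u),
\qquad G(x,\xi^i)=\sum_\lambda c_{i\lambda}\tilde\varphi_\lambda(x).
\]
We use separate indices for the two expansions, so for each $\lambda$ one of the two functions is zero.
We extend both by zero for $x\notin\bigcup A$. A point lies in only one cube of each level. Therefore
$|\Lambda_j|\le C|A|\rho^{-d}2^{j(n+d)}$ and, pointwise,
\[
\sum_{\lambda\in\Lambda_j}|\varphi_\lambda|\le C\sigma^{-1}\delta^{1-\eta}\rho^{s\eta}2^{-js\eta},
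\qquad\sum_{\lambda\in\Lambda_j}|\tilde\varphi_\lambda|\le C2^{-j}.
\]
Choose $\omega_\lambda\coloneqq2^{-1-j(n+d+1)}$ for $\lambda\in\Lambda_j$ and
$p\coloneqq2(n+d+1)/\min\{1,s\eta\}$. Summing geometric series gives
\begin{align}\label{eq:weights}
\begin{gathered}
\sum_\lambda\omega_\lambda\le C|A|\rho^{-d},\qquad
\sum_\lambda\omega_\lambda^{-1/p}|\tilde\varphi_\lambda|\le C,\\
\sum_\lambda\omega_\lambda^{-1/p}|\varphi_\lambda|\le\kappa\coloneqq C\sigma^{-1}\delta^{1-\eta}\rho^{s\eta}.
\end{gathered}
\end{align}
Let $\|\cdot\|_*$ be the seminorm on $\R^I$ that Appendix~\ref{app:moments} associates with
$(c_{i\lambda})$, $(\omega_\lambda)$ and $p$. It does not depend on the policy.

\emph{Step 2: one group.}
Fix a policy and work under $P_0\coloneqq P^u_{\xi^{i_0}}$. Put
\[
R_i\coloneqq\mathcal E\Big(\int_0^\cdot\sum_\lambda c_{i\lambda}\varphi_\lambda(x(t),u(t))\cdot\dd W(t)\Big).
\]
On $\{\mathcal A(x)=A\}$, locality gives $Z_i/Z_{i_0}=R_i(1)$. On the same event,
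Theorem~\ref{thm:moments}(a) and \eqref{eq:weights} give
\[
\Big|\sum_{i\in I}\epsilon_iR_i(1)G_i\Big|
\le\sum_\lambda|\tilde\varphi_\lambda(x(1))|\,\Big|\sum_{i\in I}\epsilon_iR_i(1)c_{i\lambda}\Big|
\le C\|(\epsilon_iR_i(1))_{i\in I}\|_*.
\]
By the Cauchy--Schwarz inequality and Theorem~\ref{thm:moments}(c),
\begin{align}\label{eq:group}
\E_Q\Big[\mathbf 1_{\{\mathcal A(x)=A\}}\Big|\sum_{i\in I}\epsilon_iZ_iG_i\Big|\Big]
\le C\,P_0(|\mathcal A(x)|\ge|A|)^{1/2}\,\e^{p\kappa^2/2}\,\|(\epsilon_i)_{i\in I}\|_*.
\end{align}

\emph{Step 3: summation.}
Once Lemma~\ref{lem:tube} is inserted, the right-hand side of \eqref{eq:group} is independent of the
policy. Theorem~\ref{thm:moments}(b) bounds the mean of its last factor by
$\sqrt{p|I|}\exp(C|A|\rho^{-d})$. The sum of $\sqrt{|I|}$ over the classes is at most
$\sqrt{KN}\exp(C_1|A|\rho^{-d})$. Summing also over the tubes, we obtain a constant $C_2$, independent
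of $B$, with
\[
\mathcal R_N\le C\sqrt{KN}\,\e^{p\kappa^2/2}\sum_{a\ge1}
\exp\big(C_2a\rho^{-d}+\tfrac12C_B\rho^{-d-1}-\tfrac12Ba\rho^{-d}\big).
\]
The choice $B=2C_2+2$ completes the proof.
\end{proof}

\section{Hidden states via finite dictionaries}\label{sec:B}

In case (B), each scenario has its own hidden state, which depends on past controls. The coefficients
in an expansion of $b^u_\xi$ then depend on the policy, and Theorem~\ref{thm:moments} does not apply.
Instead, we approximate the likelihood, as a function of $\xi$, by elements of finite sets that serve
all policies.

\begin{theorem}\label{thm:B}
In case \textup{(B)}, we have $\mathcal R_N\le\sqrt N\exp(C\sigma^{-2/5})$. If
Assumption~\ref{ass:finite} also holds, then $\mathcal R_N\le C\sigma^{-(r+1)/2}\sqrt{N\ln(2/\sigma)}$,
where $C$ may also depend on $r$.
\end{theorem}

The proof needs three lemmas. In each, we fix $u$ and $\xi$, drop them from $b$, $Z$ and $\E$, and work
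under $P^u_\xi$. For $q\in\mathbb N$, put $\tau\coloneqq1/q$, $t_l\coloneqq l\tau$ and
\[
o_l\coloneqq\max_{t_l\le t\le t_{l+1}}|W(t)-W(t_l)|,\qquad l=0,\ldots,q-1.
\]
The $o_l$ are independent copies of $\sqrt\tau\,o$, where $o\coloneqq\max_{t\le1}|W(t)|$ satisfies
$\E[\e^{co^2}]\le C$. On $[t_l,t_{l+1}]$ we have $|y(t)-y(t_l)|\le C\tau+\sigma o_l$ and
$|z(t)-z(t_l)|\le C\tau$. Superscripts $y$ and $z$ select the first $k$ and the last $n-k$ rows of a
matrix.

For a progressive process $\tilde b$, formula \eqref{eq:Z} gives
\begin{align}\label{eq:ratio}
\ln\frac{Z[\tilde b]}{Z}=X-\frac V2,\qquad
X\coloneqq\frac1\sigma\int_0^1(\tilde b-b)\cdot\dd W,\qquad
V\coloneqq\frac1{\sigma^2}\int_0^1|\tilde b-b|^2\,\dd t.
\end{align}

\begin{lemma}\label{lem:ratio}
For each $C_1$, there are constants $q_0\ge1$ and $C$ such that the following holds. If $q\ge q_0$,
$V_0\ge1$ and $V\le V_0+C_1\sum_lo_l^2$, then $\E[(Z[\tilde b]/Z)^{\pm8}]\le\e^{CV_0}$.
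\end{lemma}

\begin{proof}
Let $a=\pm8$. Since $\E[\e^{2aX-2a^2V}]\le1$, the Cauchy--Schwarz inequality gives
$\E[\e^{aX-aV/2}]\le\E[\e^{136V}]^{1/2}$. Put $B\coloneqq136C_1$. If $B\tau\le c$, then independence and
Jensen's inequality give
$\E[\exp(B\sum_lo_l^2)]=\E[\e^{B\tau o^2}]^q\le\E[\e^{co^2}]^{B/c}$.
\end{proof}

The next lemma is the source of the exponent $2/5$.

\begin{lemma}\label{lem:reference}
For each policy $u$, there is a positive random variable $\bar Z$ with $\E_Q[\bar Z]\le1$ such that
$\E^u_\xi[(Z^u_\xi/\bar Z)^2]^{1/2}\le S$ for all $\xi$, where $S=\exp(C\sigma^{-2/5})$. Under
Assumption~\ref{ass:finite}, the same holds with $S=C(L/\sigma)^r$.
\end{lemma}

\begin{proof}
Let $q\coloneqq\lceil q_0\sigma^{-2/5}\rceil$, with a constant $q_0\ge1$ chosen below. The process
$\zeta(t)\coloneqq(y(t),\int_0^t\bar u)$ does not depend on $\xi$. Put $a(t)\coloneqq\ff^y(x(t),\xi)$, so
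that $b=a\bar u$. Let $a'(t)$ be the linear map $(w_1,w_2)\mapsto D_y\ff^y[w_1]+D_z\ff^y[\ff^zw_2]$,
evaluated at $(x(t),\xi)$. With $\varrho_l\coloneqq\tau+\sigma o_l$, we have
$z(t)-z(t_l)=\ff^z(x(t_l),\xi)\int_{t_l}^t\bar u+O(\tau\varrho_l)$ on $[t_l,t_{l+1}]$. Taylor's formula and
the Lipschitz bounds therefore give, on this interval,
\begin{align}\label{eq:controlled}
\begin{gathered}
|\zeta(t)-\zeta(t_l)|+|a'(t)-a'(t_l)|\le C\varrho_l,\\
|a(t)-a(t_l)-a'(t_l)(\zeta(t)-\zeta(t_l))|\le C\min\{\varrho_l,\varrho_l^2\}.
\end{gathered}
\end{align}

Round the entries of $a(t_l)$ down to $\tau^2\mathbb Z$ and those of $a'(t_l)$ down to $\tau\mathbb Z$. Call
the results $\hat a_l$ and $\hat a_l'$, and put
\[
\tilde b(t)\coloneqq\big[\hat a_l+\hat a_l'(\zeta(t)-\zeta(t_l))\big]\bar u(t),\qquad t\in[t_l,t_{l+1}).
\]
Then $|\tilde b-b|\le C\min\{\varrho_l,\varrho_l^2\}\le C(\tau^2+\sigma o_l)$. Since
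$\tau^4/\sigma^2\le\sigma^{-2/5}$, we get $V\le C\sigma^{-2/5}+C\sum_lo_l^2$, with $C$ independent of $q_0$.
Choose $q_0$ as in Lemma~\ref{lem:ratio}. Then
\begin{align}\label{eq:ref1}
\E[(Z/Z[\tilde b])^4]\le\exp(C\sigma^{-2/5}).
\end{align}

We now encode $\tilde b$ by integer vectors $\theta_0,\ldots,\theta_{q-1}\in\mathbb Z^D$, where $D\le C$. Let
$\theta_0\coloneqq(\tau^{-2}\hat a_0,\tau^{-1}\hat a_0')$. For $l\ge1$, let $\check a_l$ be the prediction
$\hat a_{l-1}+\hat a_{l-1}'(\zeta(t_l)-\zeta(t_{l-1}))$ rounded down to $\tau^2\mathbb Z$, and let
\[
\theta_l\coloneqq\big(\tau^{-2}(\hat a_l-\check a_l),\;\tau^{-1}(\hat a_l'-\hat a_{l-1}')\big).
\]
Then $|\theta_0|\le Cq^2$, and \eqref{eq:controlled} gives $|\theta_l|\le C(\varrho_{l-1}/\tau)^2$.

Conversely, solving these relations for $\hat a_l$ and $\hat a_l'$ turns each deterministic
$\vartheta\in(\mathbb Z^D)^q$ into a progressive process $b_\vartheta$ that does not depend on $\xi$. Let
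$\pi(\vartheta)\coloneqq\prod_lc_D(1+|\vartheta_l|)^{-D-1}$, where $c_D$ makes $\pi$ a probability
distribution. Define $\bar Z\coloneqq\sum_\vartheta\pi(\vartheta)Z[b_\vartheta]$. Then $\E_Q[\bar Z]\le1$. On
$\{\theta=\vartheta\}$ we have $\tilde b=b_\vartheta$, so locality gives $\bar Z\ge\pi(\theta)Z[\tilde b]$.
The variables $\varrho_l/\tau$ are independent copies of $1+\sigma\sqrt q\,o$, and $\sigma\sqrt q\le C$. Hence
$\E[\pi(\theta)^{-4}]\le\e^{Cq}$. With \eqref{eq:ref1} and the Cauchy--Schwarz inequality, this proves the
first claim.

Under Assumption~\ref{ass:finite}, take $\delta=\sigma$ and let $\bar Z$ be the average of $Z^u_{\xi'}$ over
one representative $\xi'$ of each class. If $\xi'$ represents $\xi$, then Gronwall's inequality gives
$|b^u_{\xi'}-b^u_\xi|\le C\sigma$. So $V\le C$, and Lemma~\ref{lem:ratio} yields the second claim.
\end{proof}

\begin{lemma}\label{lem:dictionary}
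There is a constant $q_0\ge1$ with the following property. For each integer $q\ge q_0/\sigma$, there is a set
$\mathcal D_q$ of real functions on $\Xi$ with $\ln|\mathcal D_q|\le Cq\ln(2q)$, and for each policy $u$ there
is a measurable map $y\mapsto\phi_q^y\in\mathcal D_q$, such that
\[
\E^u_\xi\bigg[\Big|\frac{\phi_q^y(\xi)}{Z^u_\xi\,G(x(1),\xi)}-1\Big|^4\bigg]\le\frac C{(\sigma q)^4}
\quad\text{for all }\xi\in\Xi.
\]
\end{lemma}

\begin{proof}
Put $\delta\coloneqq\tau/\sigma\in[\tau,1]$, and let $\Pi$ be the projection onto the unit ball of $\R^k$. On
$[t_l,t_{l+1})$, define
\[
\varphi(t)\coloneqq\big(1,\Pi(y(t)-y(t_l))\big)\otimes\bar u(t).
\]
Its entries lie in $[-1,1]$, and the first one equals $1$. Define the matrix $\mathsf g$ by
$\mathsf g(x,\xi)((1,w)\otimes\bar u)=(\ff(x,\xi)+D_y\ff(x,\xi)[w])\bar u$. It is bounded and Lipschitz in $x$.
We use Taylor's formula if $|y(t)-y(t_l)|\le1$ and boundedness otherwise, and obtain
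\begin{align}\label{eq:taylor}
|f(x(t),u(t),\xi)-\mathsf g(x(t_l),\xi)\varphi(t)|\le C\beta_l,
\qquad\beta_l\coloneqq\tau+\min\{1,\sigma^2o_l^2\}.
\end{align}

\emph{Step 1: a finite-dimensional statistic.}
Let $\vartheta\coloneqq(A_l,B_l)_{l<q}$, where
\[
A_l\coloneqq\int_{t_l}^{t_{l+1}}\varphi\varphi^T\,\dd t,\qquad
B_l\coloneqq\int_{t_l}^{t_{l+1}}\dd y\,\varphi^T.
\]
This statistic does not depend on $\xi$. With $e_1$ the first unit vector, define
\begin{align*}
\tilde x_0&\coloneqq(0,z_0(\xi)),\qquad
\tilde x_{l+1}\coloneqq\tilde x_l+(B_le_1,\;\mathsf g_l^zA_le_1),\qquad
\mathsf g_l\coloneqq\mathsf g(\tilde x_l,\xi),\\
\Psi(\vartheta,\xi)&\coloneqq\ln G(\tilde x_q,\xi)
+\sigma^{-2}\sum_{l<q}\operatorname{tr}\big[(\mathsf g_l^y)^T(B_l-\tfrac12\mathsf g_l^yA_l)\big].
\end{align*}
The function $\Psi$ does not depend on the policy. If $\tilde b\coloneqq\mathsf g_l^y\varphi$ on
$[t_l,t_{l+1})$, then $\e^{\Psi(\vartheta,\xi)}=Z[\tilde b]\,G(\tilde x_q,\xi)$.

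The first $k$ components of $\tilde x_l$ equal $y(t_l)$. By \eqref{eq:taylor} and the discrete Gronwall
inequality, $\max_l|\tilde x_l-x(t_l)|\le C\bar\beta$, where $\bar\beta^2\coloneqq\tau\sum_l\beta_l^2$. Hence
\[
V\le C\bar\beta^2/\sigma^2\le C\delta^2+C\tau\sum_l\min\{o_l^2,o_l^4\}.
\]
The right-hand side has $L^8$-norm at most $C\delta^2$, and it is at most $C+C\sum_lo_l^2$. Consider
$Y\coloneqq\Psi(\vartheta,\xi)-\ln(Z\,G(x(1),\xi))$. By \eqref{eq:ratio}, the Burkholder--Davis--Gundy
inequality and the Lipschitz continuity of $\ln G$, we have $\|Y\|_{L^8}\le C\delta$. For large $q_0$,
Lemma~\ref{lem:ratio} gives $\|\e^Y\|_{L^8}\le C$.

\emph{Step 2: rounding.}
Consider the box in which the entries of each $A_l$ are bounded by $\tau$ and those of each $B_l$ by $q^2$.
Since $\E[|B_l|^2]\le C\tau$, the statistic $\vartheta$ lies outside this box with probability at most
$Cq^{-4}\le C\delta^4$. Within the box, changing all entries by at most $\varepsilon$ changes each
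$\tilde x_l$ by at most $Cq\varepsilon$, again by Gronwall's inequality. It therefore changes $\Psi$ by at most
$C\sigma^{-2}q^4\varepsilon\le Cq^6\varepsilon$.

Let $\mathcal D_q$ consist of the zero function and the functions $\e^{\Psi(\vartheta',\cdot)}$, where
$\vartheta'$ ranges over a grid of mesh at most $q^{-7}$ in the box. It has at most $(Cq^9)^{Cq}$ elements. If
$\vartheta$ lies in the box, let $\phi_q^y$ correspond to a nearest grid point. Otherwise let $\phi_q^y=0$, in
which case the relative error is $1$. In the first case it is $|\e^{Y'}-1|\le|Y'|(1+\e^{Y'})$, where
$|Y'-Y|\le C/q\le C\delta$. The Cauchy--Schwarz inequality now gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
For $j\ge1$, put $q_j\coloneqq2^j\lceil q_0/\sigma\rceil$ and
$\mathcal V_j\coloneqq\{(\phi(\xi^i))_{i\le N}:\phi\in\mathcal D_{q_j}\}$. Put $\mathcal V_0\coloneqq\{0\}$. Let
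$\Gamma_j$ be the maximum of $|\epsilon\cdot(w-w')|/|w-w'|$ over $w\in\mathcal V_j$ and $w'\in\mathcal V_{j-1}$,
with $0/0=0$. It depends on neither the policy nor $y$. The maximal inequality for sub-Gaussian variables gives
$\E_\epsilon[\Gamma_j]\le C\sqrt{q_j\ln(2q_j)}$.

For a policy $u$, put $w\coloneqq(Z_iG_i)_{i\le N}$, $w_j\coloneqq(\phi^y_{q_j}(\xi^i))_{i\le N}$ and
$w_0\coloneqq0$. The Cauchy--Schwarz inequality and Lemmas~\ref{lem:reference} and~\ref{lem:dictionary} give,
for $j\ge0$,
\[
(\E_Q|w-w_j|)^2\le\E_Q\Big[\frac{|w-w_j|^2}{\bar Z}\Big]
=\sum_{i=1}^N\E^u_{\xi^i}\Big[\frac{Z_i}{\bar Z}\,G_i^2\,\Big|\frac{w_{j,i}}{Z_iG_i}-1\Big|^2\Big]
\le CNS4^{-j}.
\]
Telescoping, we get
\[
\E_Q|\epsilon\cdot w|\le\sum_{j\ge1}\Gamma_j\,\E_Q|w_j-w_{j-1}|\le C\sqrt{NS}\sum_{j\ge1}2^{-j}\Gamma_j.
\]
The last expression does not depend on $u$. Hence $\mathcal R_N\le C\sqrt{NS\sigma^{-1}\ln(2/\sigma)}$, and the
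two values of $S$ give the two claims.
\end{proof}

\section{Convergence rates of optimal values and policies}\label{sec:rates}

We now state the main upper bounds. Call $u_N\in\mathcal U$ an \emph{$\varepsilon$-solution} of \eqref{eq:saa} if
it depends measurably on the sample and $\widehat J_N(u_N)\le\widehat v_N^*+\varepsilon$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold, and let $\gamma$ be given by \eqref{eq:gamma}. There is $C=C(n,m,s,L)$ such
that for all $\sigma\in(0,1]$, all distributions $\mu$ and all $N\in\mathbb N$,
\[
\E[|\widehat v_N^*-v^*|]\le\E[\Delta_N]\le\frac{\exp(C\sigma^{-\gamma})}{\sqrt N}.
\]
Every $\varepsilon$-solution $u_N$ satisfies $\E[J(u_N)]-v^*\le\varepsilon+2\,\E[\Delta_N]$.
\end{theorem}

\begin{proof}
The inequalities $|\widehat v_N^*-v^*|\le\Delta_N$ and $J(u_N)-v^*\le\varepsilon+2\Delta_N$ follow from the
definitions. By Lemma~\ref{lem:sym}, it suffices to show $\mathcal R_N\le\sqrt N\exp(C\sigma^{-\gamma})$. In case
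(B), this is Theorem~\ref{thm:B}. In case (A), put $\rho\coloneqq\sigma^{2/(2s+d+1)}$. Then $\sigma^2\le\rho^{d+1}$
and
\[
\rho^{-d-1}=\rho^{2s}\sigma^{-2}=\sigma^{-\gamma}.
\]
Lemma~\ref{lem:cover}, applied on $S_A$ to each entry of $\ff$, verifies the hypothesis of Theorem~\ref{thm:A} with
$\delta=C\rho^s$, $K=\rho^{-C}$ and $C_1=C$. We conclude by taking $\eta=1/2$ there.
\end{proof}

\begin{theorem}\label{thm:finite}
Let Assumptions~\ref{ass:main} and~\ref{ass:finite} hold, and let $\eta>0$. There is $C=C(n,m,s,L,r,\eta)$ such that
for all $\sigma\in(0,1]$, $\mu$ and $N$,
\[
\E[\Delta_N]\le\frac{C}{\sqrt N}\cdot
\begin{cases}
\sigma^{-r/2-\eta}&\text{in case \textup{(A)}},\\
\sigma^{-(r+1)/2}\sqrt{\ln(2/\sigma)}&\text{in case \textup{(B)}}.
\end{cases}
\]
\end{theorem}

\begin{proof}
We again use Lemma~\ref{lem:sym}. Case (B) follows from Theorem~\ref{thm:B}. In case (A), choose $\eta'\in(0,1)$ with
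$r/(2-2\eta')\le r/2+\eta$. Apply Theorem~\ref{thm:A} with $\eta'$, $\rho=C_1=1$, $\delta=\sigma^{1/(1-\eta')}$ and
$K=(L/\delta)^r$.
\end{proof}

\begin{remark}
Melnikov and Milz ask whether their rates depend optimally on the strong convexity parameter $\alpha$ \cite{MM}. For
$k=0$, the noise plays no role and $\psi$ cancels in $\widehat J_N-J$. Taking $\sigma=1$ in Theorem~\ref{thm:main}
gives $\E[|\widehat v_N^*-v^*|]\le C/\sqrt N$ with $C$ independent of the regularizer. So, under the global bounds of
Assumption~\ref{ass:main}, the factor $\alpha^{-1/2}$ is not needed for optimal values. This agrees with the asymptotic
result in \cite{JM}.
\end{remark}

\section{Lower bounds for sample-based methods}\label{sec:lower}

A \emph{method} is a possibly randomized map from the sample $(\xi^1,\ldots,\xi^N)$ to a policy $\tilde u_N$, or to an
estimate $\tilde v_N$ of $v^*$. It may use all problem data except $\mu$.

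\begin{theorem}\label{thm:lower}
Fix $n\ge k\ge1$, $m\ge1$, $d$ and $s$ as in case \textup{(A)} or \textup{(B)}, and fix $r\in\mathbb N$. There are
$L\ge1$ and $c>0$, depending only on these numbers, such that the following holds for each $\sigma\in(0,1]$, with
$\psi=0$ and with $\mathcal U$ the set of all policies.
\begin{enumerate}
\item There is a problem satisfying Assumption~\ref{ass:main} for which, for all $N$ and all methods,
\[
\min\Big\{\sup_\mu\E[J(\tilde u_N)-v^*],\;\sup_\mu\E[|\tilde v_N-v^*|]\Big\}
\ge c\min\Big\{1,\frac{\exp(c\sigma^{-\gamma})}{\sqrt N}\Big\}.
\]
\item There is a problem satisfying Assumptions~\ref{ass:main} and~\ref{ass:finite} for which, for all $N$ and all
methods, $\sup_\mu\E[J(\tilde u_N)-v^*]\ge c\min\{1,\sigma^{-r/2}/\sqrt N\}$.
\end{enumerate}
\end{theorem}

The problems have the form
\begin{align}\label{eq:labels}
\Xi=\{1,\ldots,M\}\times\{-1,1\},\qquad F(x,(j,\beta))=-\beta\chi(x),\qquad|\chi|\le1,
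\end{align}
where the dynamics depend only on the label $j$. The measurements reveal $j$, but the sign $\beta$ that tends to
accompany $j$ must be learned from the sample. We call such a problem \emph{decodable} if for each $w\in\{-1,1\}^M$
there is a policy $u$ with
\begin{align}\label{eq:decodable}
w_j\,\E^u_j[\chi(x(1))]\ge1/2\quad\text{for all }j.
\end{align}
By Lemma~\ref{lem:testing}, it suffices to construct decodable problems with many labels.

Only the first state component will have a nonzero drift, and we denote it by $x$. Let $g\colon\R\to[0,1]$ be smooth,
with $g=0$ on $(-\infty,1]$ and $g=1$ on $[3/2,\infty)$. Consider
\begin{align}\label{eq:example}
\dd x=\big(3+h_j(x,v)+g(x)u_1\big)\,\dd t+\sigma\,\dd W_1,\qquad0\le h_j\le1/32,
\end{align}
and let $\chi(x)$ be the projection of $16(x-3)$ onto $[-1,1]$.

\begin{lemma}\label{lem:probe}
Let $I_1,\ldots,I_K\subset[0,1]$ be disjoint open intervals of length $1/(2K)$, and let $v_l\in[-1,1]^d$. Suppose that
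$h_j(x,v_l)=a_{jl}$ for $x\in I_l$, and write $a_j=(a_{jl})_{l\le K}$. The problem is decodable if, for each $j$,
\begin{align}\label{eq:errors}
2\exp\Big(-\frac1{2048\sigma^2}\Big)+2K\exp\Big(-\frac1{4K\sigma^2}\Big)
+\sum_{j'\ne j}\exp\Big(-\frac{|a_j-a_{j'}|^2}{320K\sigma^2}\Big)\le\frac14.
\end{align}
\end{lemma}

\begin{proof}
Fix $w$, and let $t^*$ be the first time at which $x=1$. Before $t^*$, the policy applies $v=v_l$ while $x\in I_l$, and
all other control values are zero. At $t^*$, it selects a label $\hat\jmath$ of maximal likelihood. Afterwards it applies
$u_1=w_{\hat\jmath}$. Let $j$ be the true label. We show that $\chi(x(1))=w_j$ outside three events, whose probabilities are
bounded by the three terms in \eqref{eq:errors}. This implies \eqref{eq:decodable}.

First, discard the event $\sigma\max_t|W_1(t)|>1/32$. The drift lies in $[2,5]$, so $x(t)\ge2t-1/32$. Thus $t^*<3/4$, and
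$g(x(t))=1$ for $t\ge7/8$. It follows that $w_{\hat\jmath}(x(1)-3)\ge1/8-1/32-1/32=1/16$, and so
$\chi(x(1))=w_{\hat\jmath}$.

Second, consider the time span of length $1/(40K)$ after $x$ first reaches the midpoint of $I_l$. During it, the drift moves
$x$ by at most $1/(8K)$. The noise moves it by $1/(8K)$ or more with probability at most $2\exp(-1/(4K\sigma^2))$. Discard
these $K$ events. Then $x$ spends a time of at least $1/(40K)$ in each $I_l$ before $t^*$.

Third, as in \eqref{eq:ratio}, the log-likelihood ratio of $j'$ against $j$ at time $\min\{t^*,1\}$ is $X-V/2$, where $X$ is
the terminal value of a martingale with quadratic variation $V$. On the remaining event,
$V\ge V_0\coloneqq|a_j-a_{j'}|^2/(40K\sigma^2)$. There, $\hat\jmath=j'$ forces $X/2-V/8\ge V_0/8$. Since
$\E[\e^{X/2-V/8}]\le1$, this has probability at most $\e^{-V_0/8}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
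We first treat $\sigma\le\sigma_0$ for a small constant $\sigma_0$.

(a) Let $q\coloneqq\lfloor(c_0/\sigma^2)^{1/(2s+d+1)}\rfloor$ and $K\coloneqq q^{d+1}$. Split $[0,1]^{1+d}$ into $K$ cubes of
side $1/q$. Let $\phi_l$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported inside the $l$th cube and
equal to $1$ on the concentric cube of half its side. For $K\ge8$, the Varshamov--Gilbert bound \cite[Lem.~2.9]{Tsy} provides
$M=\lceil2^{K/8}\rceil$ vectors $a_j\in\{0,q^{-s}/32\}^K$, any two of which differ in at least $K/8$ entries. Put
$h_j\coloneqq\sum_la_{jl}\phi_l$. These functions have H\"older norms of order $s$ bounded independently of $q$, so
Assumption~\ref{ass:main} holds.

Each of the $q$ intervals on the $x$-axis carries $q^d$ cubes. Divide its middle half into $q^d$ equal intervals $I_l$, one for
each of these cubes, and let $v_l$ be the $v$-component of that cube's center. This is the setting of Lemma~\ref{lem:probe}. We have
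\[
\frac1{K\sigma^2}\ge\frac{q^{2s}}{c_0},\qquad
\frac{|a_j-a_{j'}|^2}{K\sigma^2}\ge\frac{q^{-2s}}{8192\,\sigma^2}\ge\frac K{8192\,c_0}.
\]
For small $c_0$, the sum in \eqref{eq:errors} is at most $\e^{-K}$. All three terms then tend to zero as $\sigma\to0$. Hence the
problem is decodable for $\sigma\le\sigma_0$, with $\ln M\ge c\sigma^{-\gamma}$. Lemma~\ref{lem:testing} gives the claim.

(b) Use the same construction with $K=r$ bumps that depend on $x$ only. Let $a_j$ range over $[0,1/32]^r\cap C_0\sigma\mathbb Z^r$.
Then Assumption~\ref{ass:finite} holds and $M\ge(32C_0\sigma)^{-r}$. For large $C_0$, the sum in \eqref{eq:errors} is at most
$\sum_{l\in\mathbb Z^r\setminus\{0\}}\exp(-C_0^2|l|^2/(320r))\le1/8$. The other two terms tend to zero as $\sigma\to0$, and
Lemma~\ref{lem:testing} applies again.

For $\sigma\in(\sigma_0,1]$, a lower bound $c/\sqrt N$ suffices in both parts. Take $M=1$ and $\dd x=u_1\,\dd t+\sigma\,\dd W_1$, and let
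$\chi(x)$ be the projection of $4x$ onto $[-1,1]$. For the policy $u_1\equiv w_1$, the left-hand side of \eqref{eq:decodable} is at least
$P(W_1(1)\ge-3/4)-P(W_1(1)<-1)>1/2$. So this problem is decodable, and Lemma~\ref{lem:testing} completes the proof.
\end{proof}

\begin{remark}
\begin{enumerate}[nosep,wide]
\item The exponent $2/5$ is already sharp for a noise-free plant with a noisy sensor. Replace \eqref{eq:example} by $\dot z=3+g(z)u_1$,
$z(0)=0$, and $\dd y=h_j(z)\,\dd t+\sigma\,\dd W$, and apply $\chi$ to $z$. The controller can compute $z$, so the proof goes through, with
the first two terms of \eqref{eq:errors} absent.
\item A Tikhonov term $(\alpha/2)\|u\|_{L^2}^2$ changes each cost by an amount in $[0,\alpha m/2]$. It therefore lowers the bounds in
Theorem~\ref{thm:lower} by at most $\alpha m/2$. For small fixed $\alpha>0$, exponentially many scenarios remain necessary.
\end{enumerate}
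\end{remark}

\section{Discussion}

In cases (A) and (B), a fixed ensemble of independent scenarios evaluates all feedback policies at the Monte Carlo rate. The worst-case
price of feedback is the factor $\exp(\Theta(\sigma^{-\gamma}))$ in the sample size, and no sample-based method avoids it. The results
concern sampling error and do not address the cost of solving \eqref{eq:saa}.

Several questions remain open. We have not matched the constants in front of $\sigma^{-\gamma}$. Systems that combine hidden, noise-free
states with nonaffine or rough drifts are covered by neither argument. For finitely many parameters in case (B), our upper and lower bounds
differ by a factor of order $\sqrt{\sigma^{-1}\ln(2/\sigma)}$. Finally, we have not studied a feedback analogue of the criticality bounds in
\cite{MM}.

\appendix

\section{Moment bounds for families of stochastic exponentials}\label{app:moments}

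Let $I$ be a finite set, let $\Lambda$ be countable, and let $p\ge2$. Let $c_{i\lambda}\in[-1,1]$ and $\omega_\lambda\in(0,1/2]$, with
$\Omega\coloneqq\sum_\lambda\omega_\lambda<\infty$. For a finitely supported multi-index $\nu\in\mathbb N_0^\Lambda$, put
$c_i^\nu\coloneqq\prod_\lambda c_{i\lambda}^{\nu_\lambda}$ and $\omega^\nu\coloneqq\prod_\lambda\omega_\lambda^{\nu_\lambda}$, and let
$e_\lambda$ denote the unit multi-indices. For $a\in\R^I$, define
\[
[a]_\nu\coloneqq\sum_{i\in I}a_ic_i^\nu,\qquad
\|a\|_*\coloneqq\Big(\sum_\nu\omega^\nu|[a]_\nu|^p\Big)^{1/p}.
\]
This seminorm is finite, because
\begin{align}\label{eq:mass}
\sum_\nu\omega^\nu=\prod_\lambda(1-\omega_\lambda)^{-1}\le\e^{2\Omega}.
\end{align}
The numbers $[a]_\nu$ are the moments of the signed measure $\sum_ia_i\delta_{c_i}$. Under likelihood reweighting, each moment is driven by
moments of the next order, as in the Zakai equation \cite{Zak}. The seminorm controls the whole hierarchy at once.

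\begin{theorem}\label{thm:moments}
Let $a\in\R^I$.
\begin{enumerate}
\item For each $\lambda$, we have $(\sum_\nu\omega^\nu|[a]_{\nu+e_\lambda}|^p)^{1/p}\le\omega_\lambda^{-1/p}\|a\|_*$. In particular,
$|\sum_ia_ic_{i\lambda}|\le\omega_\lambda^{-1/p}\|a\|_*$.
\item We have $\E_\epsilon[\|\epsilon\|_*]\le\sqrt{p|I|}\,\e^{\Omega}$.
\item Let $W$ be a Brownian motion, and let $\varphi_\lambda$ be progressive processes with
$\sum_\lambda\omega_\lambda^{-1/p}|\varphi_\lambda(t)|\le\kappa$ for a constant $\kappa$. If
$R_i\coloneqq\mathcal E(\int_0^\cdot\sum_\lambda c_{i\lambda}\varphi_\lambda\cdot\dd W)$, then
\[
\E\big[\|(a_iR_i(1))_{i\in I}\|_*^p\big]^{1/p}\le\e^{p\kappa^2/2}\|a\|_*.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Use $\omega^\nu=\omega_\lambda^{-1}\omega^{\nu+e_\lambda}$. The second claim is the term $\nu=0$.

(b) Khintchine's inequality gives $\E_\epsilon|[\epsilon]_\nu|^p\le(p|I|)^{p/2}$. Sum over $\nu$ using \eqref{eq:mass}, and apply Jensen's
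inequality.

(c) The integrands defining $R_i$ are bounded by $\kappa$, so $\sup_{t\le1}R_i(t)$ has moments of all orders. Put
$X_\nu(t)\coloneqq\sum_ia_iR_i(t)c_i^\nu$ and $Y(t)\coloneqq\|(a_iR_i(t))_i\|_*$. By \eqref{eq:mass}, the function $t\mapsto\E[Y(t)^p]$ is
bounded. We have
\[
\dd X_\nu=H_\nu\cdot\dd W,\qquad H_\nu\coloneqq\sum_\lambda X_{\nu+e_\lambda}\varphi_\lambda.
\]
Minkowski's inequality and part (a) give $(\sum_\nu\omega^\nu|H_\nu|^p)^{1/p}\le\kappa Y$. By It\^o's formula,
\[
\E|X_\nu(t)|^p=|X_\nu(0)|^p+\frac{p(p-1)}2\int_0^t\E\big[|X_\nu|^{p-2}|H_\nu|^2\big]\,\dd t'.
\]
We multiply by $\omega^\nu$, sum over $\nu$, and apply H\"older's inequality to the sum. This gives
$\E[Y(t)^p]\le\|a\|_*^p+(p^2\kappa^2/2)\int_0^t\E[Y(t')^p]\,\dd t'$. Gronwall's inequality yields the claim.
\end{proof}

\section{Covering numbers of H\"older functions on tubes}

The following is the counting argument of \cite{KT}, applied to a connected union of cubes.

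\begin{lemma}\label{lem:cover}
Let $\rho\in(0,1]$, and let $S\subset\R^{n+d}$ be the union of a connected set of $a$ many $\rho$-cubes. Then $\mathcal H^s(L)$ can be
partitioned into at most $\rho^{-C}\e^{Ca}$ classes such that two functions in the same class differ by at most $C\rho^s$ on $S$.
\end{lemma}

\begin{proof}
At the corner of each cube, record the integer part of $\rho^{j-s}\partial\phi$ for every partial derivative $\partial\phi$ of order $j<s$. By
Taylor's formula, two functions with the same records differ by at most $C\rho^s$ on $S$. Order the cubes so that each one after the first is
adjacent to an earlier one. The first cube has at most $C\rho^{-C}$ possible records. By Taylor's formula again, the record of a cube determines
each derivative of order $j$ at the corner of an adjacent cube up to $C\rho^{s-j}$. So each later cube has at most $C$ possible records, given the
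earlier ones.
\end{proof}

\section{Testing bounds}

The proof below combines Assouad's method with Le Cam's method for a mixture; see \cite[Chap.~2]{Tsy}.

\begin{lemma}\label{lem:testing}
Consider a decodable problem of the form \eqref{eq:labels}, with $\psi=0$ and all policies admissible. Then all methods satisfy
\[
\sup_\mu\E[J(\tilde u_N)-v^*]\ge\frac1{20}\min\Big\{1,\sqrt{\frac MN}\Big\},\qquad
\sup_\mu\E[|\tilde v_N-v^*|]\ge\frac1{16}\min\Big\{1,\frac{M^{1/4}}{\sqrt N}\Big\}.
\]
\end{lemma}

\begin{proof}
For $\varepsilon\in(0,1/2]$ and $w\in\{-1,1\}^M$, let $\mu_w(j,\beta)\coloneqq(1+\varepsilon\beta w_j)/(2M)$. Under $\mu_w$,
\[
J(u)=-\frac\varepsilon M\sum_{j=1}^Mw_j\,\E^u_j[\chi(x(1))],
\]
so \eqref{eq:decodable} gives $v^*\le-\varepsilon/2$. Draw $w$ uniformly at random.

For the first bound, take $\varepsilon\coloneqq\frac15\min\{1,\sqrt{M/N}\}$. If $w$ and $w'$ differ in one entry, the Kullback--Leibler divergence
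of $\mu_w$ from $\mu_{w'}$ is $(\varepsilon/M)\ln\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon^2/M$. By Pinsker's inequality, the laws of the two
samples are within total variation distance $(3N\varepsilon^2/(2M))^{1/2}<1/4$. The number $X_j\coloneqq\E_j^{\tilde u_N}[\chi(x(1))]\in[-1,1]$ depends
on $w$ only through the sample. Hence $\E[w_jX_j]\le1/4$, and the average excess cost is at least $\varepsilon/2-\varepsilon/4=\varepsilon/4$.

For the second bound, take $\varepsilon\coloneqq\frac12\min\{1,M^{1/4}/\sqrt N\}$. The uniform distribution $\mu_0$ on $\Xi$ has $v^*=0$. Let $P_0$ be
the law of the sample under $\mu_0$, and let $P_1$ be its law under $\mu_w$, averaged over $w$. With $w'$ an independent copy of $w$,
\[
\int\Big(\frac{\dd P_1}{\dd P_0}\Big)^2\dd P_0
=\E\Big[\Big(1+\frac{\varepsilon^2\,w\cdot w'}M\Big)^N\Big]
\le\exp\Big(\frac{N^2\varepsilon^4}{2M}\Big)\le\e^{1/32}.
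\]
So $P_0$ and $P_1$ are within total variation distance $1/2$. The error is $|\tilde v_N|$ under $\mu_0$ and at least $(\tilde v_N+\varepsilon/2)_+$ under
each $\mu_w$. These two quantities sum to at least $\varepsilon/2$. Hence the two mean errors sum to at least $\varepsilon/4$, and one of them is at least
$\varepsilon/8$.
\end{proof}

\end{document}
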